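\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{c_{\mathrm E}}
\newcommand{\cN}{c_{\mathrm N}}
\newcommand{\sd}{\mathbin{\triangle}}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sharp thresholds for tensor completion with SDP]{Sharp thresholds for exact and noisy rank-one tensor completion with semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

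\begin{abstract}
A rank-one tensor of order $d\ge3$ and side $n$ is observed at $cn^{d/2}$ random positions. We determine for which constants $c$ it is recovered by the sum-of-squares relaxation of degree $D$, for every fixed even $D\ge4\lfloor d/2\rfloor$. There are two distinct sharp thresholds. Exact recovery begins at the radius of convergence of the series that counts connected $d$-edge-colored $d$-regular graphs of carving width at most $D$. Robustness to a constant fraction of wrong signs begins at the corresponding radius for $d$-edge-connected graphs. The second constant is also the threshold at which the relaxation certifies that a random $d$-partite XOR instance is far from satisfiable. For third-order tensors at degree four we solve the enumeration problem, and the thresholds are approximately $0.227\,n^{3/2}$ and $0.252\,n^{3/2}$. For arbitrary masks, we show that a propagation condition is necessary and sufficient for exact recovery by a reweighted relaxation, and we give the weights explicitly.
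\end{abstract}

\maketitle

\section{Introduction}

Tensor completion asks for a low-rank tensor that agrees with a few observed entries. Some of the strongest guarantees come from semidefinite programming (SDP), through the sum-of-squares (SOS) or Lasserre hierarchy. For a tensor with $N$ entries, these guarantees require about $\sqrt N$ random observations \cite{BM,PS}.

Rank one is the basic case. Without noise it reduces to linear algebra: the magnitudes solve a linear system over $\mathbb R$ and the signs solve one over $\FF_2$. Once a constant fraction of the signs is wrong, the second system becomes a noisy XOR problem, which is believed to be hard well below $\sqrt N$ observations.

Cifuentes and Li \cite{CL} showed that the success of an SDP can be deduced from \emph{propagation} on the observation mask, a process in which three known entries determine a fourth. Their conditions are sufficient for recovery. This raises two questions. Is propagation the only way in which a relaxation can succeed? If so, exactly how many random observations does a given level of the hierarchy need? In this paper we answer both.

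\subsection*{Contributions}
Fix the order $d\ge3$ and an even degree $D\ge4\lfloor d/2\rfloor$. For $d=3$ this covers every level of the hierarchy, and for all $d$ it includes the degree $2d$ that underlies \cite{CL}. We define constants $0<\cE<\cN<\infty$ by counting edge-colored graphs of carving width at most $D$. With $c\sqrt N$ random observations, the degree-$D$ relaxation has three phases:
\[
\begin{array}{c|c|c}
c<\cE & \cE<c<\cN & c>\cN\\ \hline
\text{no recovery} & \text{exact recovery, not robust} & \text{exact and robust recovery}
\end{array}
\]

For exact completion, Theorem~\ref{thm:exact} characterizes the masks for which some diagonal objective recovers the tensor, and it gives such an objective. Theorem~\ref{thm:prop} shows that this property has a sharp threshold at $\cE$. The lower bound also applies to the SDPs of \cite{CL} and to tensors of any rank.

For noisy completion, Theorem~\ref{thm:noisy} shows that the sharp threshold is $\cN$. Above it, the relaxation tolerates a constant fraction of adversarial sign errors. Below it, the relaxation can fit all but a vanishing fraction of \emph{any} pattern of signs. Theorem~\ref{thm:const} computes both constants for $d=3$ and $D=4$.

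The main difficulty is the lower bound. A derivation can reuse observations, and it can use auxiliary observations that later cancel. We show that neither possibility changes the exponential growth rate of the relevant structures. We do not treat the critical densities themselves, or degrees that grow with $n$.

\subsection*{Related works}
Barak and Moitra \cite{BM} and Potechin and Steurer \cite{PS} use degrees six and four to complete third-order tensors from $n^{3/2}$ observations, up to logarithmic factors. Deterministic guarantees in rank one appear in \cite{CD,CL}. In particular, \cite[Thm.~4]{CL} states that suitable weights exist under generalized square propagation, and it leaves open how to find them.

For random $d$-XOR, strong refutation is possible with $Cn^{d/2}$ equations for a large constant $C$ \cite{AOW,dOT}. Schmidhuber and Hastings \cite{SH} obtain $C=O(D^{1-d/2})$ at degree $D$. Lower bounds go back to Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, who related SOS to Gaussian elimination of bounded width; see also \cite{KMOW}. The recent preprint \cite{XOR} studies the degree of refutations through bounded-width derivations and balanced cuts. To our knowledge, these works neither identify a leading constant nor show that the transition at a fixed degree is sharp. Exact thresholds are known for the degree-two relaxation of some other constraint problems \cite{DMOSS}.

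Propagation is a form of bootstrap percolation. Sharp thresholds given by the growth rate of a family of witnesses were found for other processes in \cite{KPS,LP,BKKP}. Our witnesses are the colored graphs familiar from tensor models \cite{BGRR}. We use the doubling argument of Aizenman and Lebowitz \cite{AL}, a closure operation in the spirit of Shelah and Spencer \cite{SS}, and the uncrossing technique of Robertson and Seymour \cite{RS}.

\subsection*{Notation}
Throughout, $d\ge3$ and an even $D\ge4\lfloor d/2\rfloor$ are fixed, and $N:=n^d$. The \emph{variables} are the elements of $V:=[d]\times[n]$, and $(k,i)$ has \emph{color} $k$. An \emph{entry} $\alpha\in[n]^d$ is identified with the set $\{(k,\alpha_k):k\in[d]\}$. For $A\subset V$ we write $u^A:=\prod_{v\in A}u_v$, so a rank-one tensor has entries $T_\alpha=u^\alpha$.

A mask $\Omega$ is a list of $m$ entries, called observations; repetitions count as different observations. A \emph{random mask of density $c$} consists of $m=\lfloor c\sqrt N\rfloor$ independent uniform entries. ``With high probability'' (whp) refers to $n\to\infty$. The symbol $\sd$ denotes symmetric difference.

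\section{Propagation and its threshold}

This section has three parts. We first define the propagation condition, then the two constants, and finally we turn to random masks.

\subsection{Propagation of width $D$}

Let $\cP_D(\Omega)$ be the smallest family of subsets of $V$ such that:
\begin{itemize}
\item it contains $\emptyset$ and every observation;
\item if it contains $A$ and $B$, and $|A\sd B|\le D$, then it contains $A\sd B$.
\end{itemize}
The mask satisfies \emph{$D$-propagation} if $\cP_D(\Omega)$ contains every entry. Each of the propagation conditions of \cite{CL} implies $2d$-propagation.

A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomials of degree at most $D$ with $\pE1=1$ and $\pE q^2\ge0$ for $\deg q\le D/2$. In variables $(y_v)_{v\in V}$, it is \emph{Boolean} if it vanishes on all multiples of each $y_v^2-1$. The next lemma is standard; part (b) is from \cite{Gri,Sch}.

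\begin{lemma}\label{lem:bool}
\textup{(a)} Let $\pE$ be Boolean, and put $e(A,s):=(2-2s\,\pE y^A)^{1/2}$ for $s=\pm1$. If $A$, $B$ and $A\sd B$ have size at most $D$, then
\[
e(A\sd B,ss')\le e(A,s)+e(B,s').
\]
\textup{(b)} Let $\chi:\cP_D(\Omega)\to\{\pm1\}$ be multiplicative, meaning that $\chi(A\sd B)=\chi(A)\chi(B)$ whenever all three values are defined. Setting $\pE y^A:=\chi(A)$ on $\cP_D(\Omega)$, and $\pE y^A:=0$ elsewhere, defines a Boolean pseudo-expectation.
\end{lemma}

\begin{proof}
(a) The sets $S_1=A\setminus B$, $S_2=A\cap B$, $S_3=B\setminus A$ satisfy $A=S_1\sd S_2$ and $B=S_2\sd S_3$. Any two of them have total size at most $D$. If one has size $D/2+j$ with $j>0$, take the symmetric difference of all three with $j$ of its elements. So we may assume $|S_i|\le D/2$. Now apply the triangle inequality for the seminorm $(\pE q^2)^{1/2}$ to $sy^{S_1}$, $y^{S_2}$ and $s'y^{S_3}$.

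(b) On sets of size at most $D/2$, the relation $S\sd S'\in\cP_D(\Omega)$ is an equivalence. The moment matrix has one diagonal block for each class, and each block has the form $zz^T$.
\end{proof}

\subsection{Colored graphs and the two constants}

Graphs may have parallel edges but no loops. For a vertex set $X$, let $\delta(X)$ be the set of edges leaving $X$, and let $\kappa(X):=|\delta(X)|$. Call $X$ \emph{carvable} if $\kappa(X)\le D$ and either $|X|\le1$ or $X$ is a disjoint union of two smaller carvable sets. The sets in such a recursive decomposition form a \emph{carving}. A graph has carving width at most $D$ if its vertex set is carvable \cite{ST}. We simply say \emph{width}.

A \emph{tensor graph} on $[L]$ is a $d$-tuple of perfect matchings of $[L]$, viewed as a $d$-regular graph with edges colored by $[d]$.

\begin{definition}
Let $g^{\mathrm E}_L$ be the number of connected tensor graphs on $[L]$ of width at most $D$. Let $g^{\mathrm N}_L$ be the number of those that are $d$-edge-connected. The constants $\cE=\cE(d,D)$ and $\cN=\cN(d,D)$ are the radii of convergence of
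\[
\sum_L g^{\mathrm E}_L\frac{x^L}{L!}\qquad\text{and}\qquad\sum_L g^{\mathrm N}_L\frac{x^L}{L!}.
\]
\end{definition}

\begin{proposition}\label{prop:basic}
There is $a_d>0$, depending only on $d$, such that
\[
\cE\ge a_dD^{1-d/2}\qquad\text{and}\qquad \cE(1+\cE^2)^{d/2}\le\cN<\infty.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:basic}. \end{proof}

\subsection{Propagation for random observations}

\begin{theorem}\label{thm:prop}
Let $\Omega$ be a random mask of density $c$. If $c>\cE$, then whp $\Omega$ satisfies $D$-propagation. If $c<\cE$, then whp $\cP_D(\Omega)$ contains at most $N^{1/2+o(1)}$ entries.
\end{theorem}

The proof has three ingredients, which also serve in the noisy case. The first describes the subcritical phases.

\begin{proposition}\label{prop:sub}
Let $\Omega$ be a random mask of density $c$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $c<\cE$, then whp $\cP_D(\Omega)$ contains at most $N^{1/2+o(1)}$ entries.
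\item If $c<\cN$, then whp one can delete at most $n^{(d-1)/2+o(1)}$ observations so that the remaining mask $\Omega'$ has two properties. The family $\cP_D(\Omega')$ contains at most $N^{1/2+o(1)}$ entries, and every assignment of signs to $\Omega'$ extends to a multiplicative function on $\cP_D(\Omega')$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:sub}. \end{proof}

The second says that a supercritical mask generates an arbitrarily dense random mask on a smaller tensor. For a set $X$ of observations, its \emph{boundary} $\partial X$ is the set of variables that occur an odd number of times in $X$. Call $X$ a \emph{certificate} if it is a single observation, or if $|\partial X|\le D$ and $X$ is a disjoint union of two certificates.

\begin{proposition}\label{prop:amp}
Let $\Omega$ be a random mask of density $c>\cE$, and let $K,\varepsilon>0$. There is $\rho\in(0,1)$ such that the following holds with $b:=\lfloor\rho n\rfloor$ and $M:=\lceil Kb^{d/2}\rceil$. On an event of probability at least $1-\varepsilon-o(1)$, one can select certificates $X_1,\dots,X_M$ whose boundaries, conditionally on that event, are independent uniform entries of $[b]^d$. If $c>\cN$, the certificates can be taken pairwise disjoint, and the event can be taken to have probability $1-o(1)$.
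\end{proposition}
\begin{proof} See Appendix~\ref{app:amp}. \end{proof}

The third handles masks of large constant density. It is a form of the refutation results in \cite{AOW,dOT}.

\begin{lemma}\label{lem:unif}
For every $\varepsilon>0$ there is $K$ with the following property. Let $M=\lceil Kb^{d/2}\rceil$, and let $\beta_1,\dots,\beta_M\in[b]^d$ and $\sigma_1,\dots,\sigma_M\in\{\pm1\}$ be independent and uniform. With probability tending to one as $b\to\infty$, every Boolean pseudo-expectation satisfies
\[
\Bigl|\frac1M\sum_i\sigma_i\,\pE y^{\beta_i}\Bigr|\le\varepsilon,\qquad
\Bigl|\frac1M\sum_i\pE y^{\beta_i}-\frac1{b^d}\sum_{\beta\in[b]^d}\pE y^\beta\Bigr|\le\varepsilon.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:unif}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
The case $c<\cE$ is Proposition~\ref{prop:sub}(a). Let $c>\cE$. Split $\Omega$ into independent masks $\Omega_1$, of density greater than $\cE$, and $\Omega_2$, of positive density. Take $K$ from Lemma~\ref{lem:unif} with accuracy $1/2$, and apply Proposition~\ref{prop:amp} to $\Omega_1$ with an arbitrary $\varepsilon>0$. The indicator of $\cP_D(\Omega_1)$ is a Boolean pseudo-expectation by Lemma~\ref{lem:bool}(b), and it equals one on each $\partial X_i$. So, with probability at least $1-\varepsilon-o(1)$, at least half of $[b]^d$ lies in $\cP_D(\Omega_1)$.

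For each $k$, some line in direction $k$ then contains at least $b/2$ propagated entries. This gives a set $C_k$ of at least $b/2$ variables of color $k$, all of whose pairs are propagated. Whp, every variable lies in an observation of $\Omega_2$ whose other variables belong to the sets $C_k$. In particular, one entry of $C_1\times\dots\times C_d$ is observed. Exchanging one variable at a time shows that all entries of this product are propagated. Hence every variable of color $k$ outside $C_k$ forms a propagated pair with a member of $C_k$, and exchanging variables again reaches every entry. Finally, let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Theorem~2 of \cite{CL} states that the strongest condition there, A-propagation, holds with $\sqrt N$ observations up to logarithmic factors. We do not use this statement, and it cannot hold for $d\ge3$. That condition requires five distinct observed entries, each after the first differing from an earlier one in a single coordinate. The expected number of such sequences is $O(m^5n^{-4(d-1)})=o(1)$.
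\end{remark}

\section{SDP relaxation for exact completion}

\subsection{Relaxation and main theorem}

Choose a weight $w_q\ge0$ for each monomial $q$ in $(u_v)_{v\in V}$ of degree at most $D/2$. The degree-$D$ relaxation with a weighted trace objective is
\begin{equation}\label{eq:E}\tag{SOS-E}
\begin{aligned}
\min_{\pE}\quad&\sum_q w_q\,\pE q^2\\
\text{s.t.}\quad&\pE\bigl[(u^\alpha-T_\alpha)\,p\bigr]=0,\quad\forall\alpha\in\Omega,\ \deg p\le D-d,\\
&\pE\text{ is a pseudo-expectation}.
\end{aligned}
\end{equation}
We say that it \emph{recovers} $T$ if it has an optimal solution, and every optimal solution satisfies $\pE u^\beta=T_\beta$ for all $\beta\in[n]^d$.

Let $a\in\mathbb R_{>0}^V$ solve the linear system $\sum_{v\in\alpha}\log a_v=\log|T_\alpha|$ for $\alpha\in\Omega$. Let $\deg(v)$ be the number of observations containing $v$. The \emph{balanced objective} is
\[
\sum_{v\in V}\frac{\deg(v)}{a_v^D}\,\pE u_v^D.
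\]
It depends only on the mask and the observed magnitudes.

\begin{theorem}\label{thm:exact}
Let $T$ be a rank-one tensor with nonzero entries, and let $\Omega$ be any mask. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Omega$ satisfies $D$-propagation;
\item \eqref{eq:E} recovers $T$ with the balanced objective;
\item \eqref{eq:E} recovers $T$ for some weights.
\end{enumerate}
Moreover, whenever \eqref{eq:E} has an optimal solution, it has one with $\pE u^\beta=0$ for every entry $\beta\notin\cP_D(\Omega)$.
\end{theorem}

Combining this with Theorem~\ref{thm:prop} gives the first sharp threshold.

\begin{corollary}
Let $\Omega$ be a random mask of density $c$. If $c>\cE$, then whp \eqref{eq:E} with the balanced objective recovers every rank-one tensor with nonzero entries. If $c<\cE$, then whp it recovers none of them, whatever the weights.
\end{corollary}

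\subsection{Proof of Theorem~\ref{thm:exact}}

The \emph{parity} of a monomial is the set of variables with odd exponent. Given a feasible $\pE$, replace by zero its value on every monomial whose parity is outside $\cP_D(\Omega)$. This multiplies the moment matrix entrywise by the indicator matrix of an equivalence relation. So the matrix remains positive semidefinite and keeps its diagonal. For $\alpha\in\Omega$ and a monomial $p$ of degree at most $D-d$, the parities of $p$ and $u^\alpha p$ are both inside or both outside $\cP_D(\Omega)$, so the constraints are preserved. This proves the last assertion and (iii)$\Rightarrow$(i). The implication (ii)$\Rightarrow$(iii) is trivial.

Assume (i). The indicator vectors of all entries span a space of dimension $dn-d+1$, over both $\FF_2$ and $\mathbb R$. The observed ones attain this rank over $\FF_2$, and hence over $\mathbb R$. Therefore $a^\beta=|T_\beta|$ for all $\beta$. Substitute $u_v=\pm a_vy_v$, using the signs of a factorization of $T$. The constraints become $y^\alpha=1$, and the objective becomes $\sum_{\alpha\in\Omega}\sum_{v\in\alpha}\pE y_v^D$. Evaluation at $y=1$ has value $dm$.

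Hurwitz \cite{Hur} proved that $z_1^D+\dots+z_D^D-Dz_1\cdots z_D$ is a sum of squares for even $D$. Apply this to the $d$ terms $t_vy_v$ with $v\in\alpha$, padded with ones, where $t_v>0$ and $\prod_{v\in\alpha}t_v=1$. We get
\[
\sum_{v\in\alpha}t_v^D\,\pE y_v^D\ge d.
\]
So the optimal value is $dm$. For an optimal $\pE$, the choice $t=1$ minimizes the left side, which forces $\pE y_v^D=1$ for all $v$. A second use of Hurwitz's theorem gives $|\pE q|\le1$ for every monomial $q$. Since $d-1\le D/2$, the Cauchy--Schwarz inequality gives, for $v\in\alpha\in\Omega$,
\[
1=(\pE y^\alpha)^2\le\pE y_v^2\cdot\pE(y^{\alpha\setminus v})^2\le\pE y_v^2\le1.
\]

Suppose that $\pE q^2=1$ for all monomials of degree at most $j$, where $1\le j<D/2$. For a monomial $q$ of degree at most $j-1$ we then have $\pE(y_v^2-1)^2q^2\le1-2+1=0$. By Cauchy--Schwarz, $\pE(y_v^2-1)p=0$ whenever $\deg p\le j-1+D/2$. This bound is at least $2j$, so the hypothesis holds for $j+1$. The case $j=D/2-1$ shows that $\pE$ is Boolean. Lemma~\ref{lem:bool}(a) now gives $\pE y^A=1$ for all $A\in\cP_D(\Omega)$, which proves (ii). \qed

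\begin{remark}
The first paragraph of the proof uses only the symmetry that changes the sign of a slice. With $D=2d$, it applies to the programs (SDP-E), (SDP-E$^w$) and (SDP-N) of \cite{CL}, which therefore fail below density $\cE(d,2d)$. It also applies to tensors of any rank. There each $u_v$ is a vector, and the parity of a monomial records the $v$ for which its total degree in $u_v$ is odd.
\end{remark}

\section{SDP relaxation for noisy completion}

\subsection{Relaxation and main theorem}

We now allow errors in the signs, which elimination over $\FF_2$ cannot tolerate. For tensors with entries $\pm1$, the signs are the whole problem. Given observed signs $s\in\{\pm1\}^\Omega$, consider
\begin{equation}\label{eq:N}\tag{SOS-N}
\max_{\pE}\quad\frac1m\sum_{\alpha\in\Omega}s_\alpha\,\pE y^\alpha
\qquad\text{s.t.}\quad\pE\text{ is a Boolean pseudo-expectation}.
\end{equation}
Call the mask \emph{$(\eta,\varepsilon)$-robust} if the following holds for every rank-one $T$ with nonzero entries. Whenever $s$ differs from $\sgn T$ on at most $\eta m$ observations, every solution within $\eta$ of the optimum satisfies
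\[
\frac1N\sum_{\beta\in[n]^d}\bigl|\pE y^\beta-\sgn T_\beta\bigr|\le\varepsilon.
\]

\begin{theorem}\label{thm:noisy}
Let $\Omega$ be a random mask of density $c$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $c>\cN$. For every $\varepsilon>0$ there is $\eta>0$, independent of $n$, such that whp $\Omega$ is $(\eta,\varepsilon)$-robust. Moreover, if $s$ is uniformly random, then whp the optimal value of \eqref{eq:N} is at most $1-\eta$.
\item Let $c<\cN$. Whp, for every $s$ there is a solution of value at least $1-n^{-1/2+o(1)}$ with $\pE y^\beta=0$ for all but $N^{1/2+o(1)}$ entries. In particular, for any $\eta>0$ and $\varepsilon<1$, whp $\Omega$ is not $(\eta,\varepsilon)$-robust.
\end{enumerate}
\end{theorem}

For uniformly random $s$, the program \eqref{eq:N} is the degree-$D$ relaxation of random $d$-partite XOR. Thus its value tends to one for $c<\cN$ and stays bounded away from one for $c>\cN$.

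\subsection{Proof of Theorem~\ref{thm:noisy}}

Part (b) follows from Proposition~\ref{prop:sub}(b) and Lemma~\ref{lem:bool}(b).

For (a), fix a small $\varepsilon'>0$. Take $K$ from Lemma~\ref{lem:unif} with accuracy $\varepsilon'$. Take disjoint certificates $X_i$ from Proposition~\ref{prop:amp}, and put $\beta_i:=\partial X_i$. Below, $O(\cdot)$ may depend on $K$ and $\rho$, but not on $\eta$ or $n$.

Changing signs of variables, we may assume $\sgn T=1$. Write $e(A):=e(A,1)$, and note that $1-\pE y^A=e(A)^2/2\le e(A)$. A solution within $\eta$ of the optimum has value at least $1-3\eta$. So the mean of $\pE y^\alpha$ over $\Omega$ is at least $1-5\eta$, and the mean of $e(\alpha)$ over $\Omega$ is at most $\sqrt{10\eta}$. By Lemma~\ref{lem:bool}(a) and disjointness,
\begin{equation}\label{eq:cert}
\frac1M\sum_ie(\beta_i)\le\frac1M\sum_{\alpha\in\Omega}e(\alpha)=O(\sqrt\eta).
\end{equation}
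By Lemma~\ref{lem:unif}, the mean $\bar e$ of $e$ over $[b]^d$ satisfies $\bar e^2\le2\varepsilon'+O(\sqrt\eta)$.

It remains to pass from the box $[b]^d$ to the whole tensor. For a variable $v$ of color $k$, let $h(v)$ be the mean of $e(\{v\}\sd\{v'\})$ over $v'\in\{k\}\times[b]$. Comparing entries of the box that differ only in coordinate $k$ shows that the mean of $h$ over $\{k\}\times[b]$ is at most $2\bar e$. Compare an entry $\alpha$ with a uniform entry of the box, exchanging one variable at a time. This gives
\begin{equation}\label{eq:swap}
e(\alpha)\le\bar e+\sum_{v\in\alpha}h(v),\qquad
h(v)\le e(\alpha)+\bar e+\sum_{v'\in\alpha\setminus v}h(v')\quad(v\in\alpha).
\end{equation}

Let $\Omega_k$ consist of the observations whose coordinates other than the $k$-th lie in $[b]$. By Chernoff's bound, whp $|\Omega_k|\sim\rho^{d-1}m$, and in each coordinate all permitted values occur with asymptotically equal frequencies. Average the second inequality in \eqref{eq:swap} over $\Omega_k$. The mean of $h$ over all variables of color $k$ is then at most $2d\bar e+O(\sqrt\eta)$. By the first inequality, the mean of $e$ over $[n]^d$ is at most $(2d^2+1)\bar e+O(\sqrt\eta)$. This is below $\varepsilon$ if we choose first $\varepsilon'$ and then $\eta$ small enough.

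If $s$ is uniform, then the products $\sigma_i:=\prod_{\alpha\in X_i}s_\alpha$ are independent uniform signs, independent of the mask. As in \eqref{eq:cert}, a solution of value greater than $1-\eta$ has $\frac1M\sum_ie(\beta_i,\sigma_i)=O(\sqrt\eta)$. For small $\eta$, this contradicts the first bound of Lemma~\ref{lem:unif}. \qed

\section{Third-order tensors at degree four}

We compute the constants for the smallest relaxation, whose degree is the one used in \cite{PS}. Put $\psi(z):=z^2/(2+z)$. Let $P,Q$ be the unique power series in $w$ without constant term such that
\begin{equation}\label{eq:PQ}
\begin{aligned}
P&=2w-2w^2+\frac{\psi(Q+2P)-\psi(Q-P)}3+\frac{2(P-w)^2}{1+P-w},\\
Q&=\psi(Q+2P)+2\psi(Q-P)-6w^2.
\end{aligned}
\end{equation}
Define
\begin{align*}
I(w)&:=\frac{3(P-w)}{1+P-w}-3w(Q+2P)-2w+10w^2+4w^3\\
&\phantom{:}=w+w^2+13w^3+93w^4+\cdots.
\end{align*}

\begin{theorem}\label{thm:const}
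The series $I$ has nonnegative coefficients, and
\[
\cE(3,4)=\sup_w\frac{\sqrt w\,(1-I(w))}{\bigl(1+w(1-I(w))\bigr)^{3/2}},\qquad
\cN(3,4)=\sup_w\sqrt w\,(1-I(w)),
\]
where $w$ ranges over the positive numbers with $I(w)<1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:const}. \end{proof}

Numerically, both suprema are attained near $w=0.083$, where $P\approx0.21$ and $Q\approx0.08$. Their values are
\[
\cE(3,4)\approx0.227,\qquad\cN(3,4)\approx0.252.
\]

\appendix
\section{Additional proofs}

We treat the two thresholds together, using a parameter $\lambda\in\{0,d\}$. Let $\mathcal G_0$ and $\mathcal G_d$ be the classes counted by $g^{\mathrm E}_L$ and $g^{\mathrm N}_L$, and put $c_0:=\cE$ and $c_d:=\cN$. Every graph counts as $0$-edge-connected.

\subsection{Carvings and rings}

All graphs have edges colored by $[d]$. A set of edges or variables is \emph{balanced} if all $d$ colors occur in it with the same parity. For example, every boundary $\partial X$ is balanced. A graph is balanced if $\delta(\{v\})$ is balanced for each vertex $v$. Then all its cuts are balanced, and for even $d$ they have even size. Contracting a vertex set preserves balance and $\lambda$-edge-connectivity.

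A vertex is \emph{regular} if it meets each color exactly once. In a \emph{partial graph}, each vertex meets each color at most once, and the missing incidences are called \emph{legs}.

We allow carvings with more general leaves. A family of \emph{atoms} consists of vertex sets with $\kappa\le D$, and it contains every subset of an atom that has $\kappa\le D$. A set is carvable with respect to this family if it is an atom, or if it has $\kappa\le D$ and is a disjoint union of two smaller carvable sets. A set is \emph{generated} if it is obtained from atoms by symmetric differences, with $\kappa\le D$ at every step.

\begin{lemma}\label{lem:uncross}
Every generated set is contained in a carvable set.
\end{lemma}

\begin{proof}
It suffices to treat a set $U\subset A\cup B$ with $\kappa(U)\le D$ and $A,B$ carvable. Observe that $A\cap Z$ is carvable whenever $\kappa(X\cap Z)\le\kappa(X)$ for all $X\subset A$.

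Let $Z$ minimize $\kappa$ among the sets that contain $A\setminus B$ and avoid $B\setminus A$. For $X\subset A$, the set $X\cup Z$ is a competitor, so submodularity gives $\kappa(X\cap Z)\le\kappa(X)$. Hence $A\cap Z$ is carvable, and by symmetry so is $B\setminus Z$. These two sets partition $A\cup B$.

Next let $U'$ minimize $\kappa$ subject to $U\subset U'\subset A\cup B$. By the same argument, both parts meet $U'$ in carvable sets. Since $\kappa(U')\le D$, the set $U'$ is carvable.
\end{proof}

\subsubsection*{Chains}
Take a carving of a graph and mark $z\ge1$ vertices. The members of the carving with a given nonempty set of marked vertices form a \emph{chain} $X_0\subset\dots\subset X_r$. Each $X_i\setminus X_{i-1}$ is carvable and unmarked. There are fewer than $2z$ chains, and the sets $X_r\setminus X_0$ partition the unmarked vertices.

\subsubsection*{Rings}
Let $\tau$ be a nonempty balanced multiset of colors. We construct a partial graph whose legs have colors $\tau$. Rename the colors so that those in $\tau$ are $1,\dots,r$. Start with the word $12\cdots d$ if the multiplicities are odd, and with $12\cdots r\,r\cdots21$ if they are even. Replace letters $k$ by $kkk$ until the word $k_1\cdots k_p$ has content $\tau$.

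Let $A_0$ be the set of even colors, and put $A_i:=[d]\setminus(A_{i-1}\cup\{k_i\})$. Along $12\cdots d$, each color enters or leaves the set at every step but its own, and so $k_i\notin A_{i-1}$. The other letters retrace steps, so this holds for the whole word. Vertex $i$ receives a leg of color $k_i$, and it is joined to vertex $i+1$ by a \emph{bundle} of edges with colors $A_i$. We have $A_p=A_0$, which closes the cycle, unless $d$ is even and the multiplicities are odd. In that case $A_p=[d]\setminus A_0$, and we close the cycle with one extra vertex that has no leg.

This is the \emph{ring} of $\tau$. Each bundle has between $\lfloor(d-1)/2\rfloor$ and $\lfloor d/2\rfloor$ edges. If $|\tau|\le D$, the ring is carvable even when legs are counted in the cuts. Indeed, split it into two arcs with at most $D/2$ legs each. Every subarc of either has cut at most $D/2+2\lfloor d/2\rfloor\le D$.

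\subsection{Counting partial graphs}

A partial graph is \emph{tame} if it is induced by a set of regular vertices in some balanced $\lambda$-edge-connected graph of width at most $D$. Induced subgraphs of tame graphs are tame.

A connected partial graph is \emph{basic} if it arises from a member of $\mathcal G_\lambda$ by deleting at most $2D+2$ vertices. A single vertex is both tame and basic, as two vertices joined by $d$ edges show. The \emph{defect} of a partial graph is the least number of edges whose deletion leaves only basic components.

\begin{lemma}\label{lem:count}
For $0<x<c_\lambda$, the number of partial graphs on $[L]$ with defect at most $r$ is at most $C_x\,L!\,x^{-L}(dL^2)^r$.
\end{lemma}

\begin{proof}
The exponential generating function of basic graphs is dominated by the sum of the derivatives of orders $0,\dots,2D+2$ of that of $\mathcal G_\lambda$. So it converges at $x$. Its exponential counts the graphs of defect zero. There are at most $(dL^2)^r$ ways to add at most $r$ edges.
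\end{proof}

\begin{lemma}\label{lem:tame}
A tame graph $H$ with $q$ legs has defect $O(q)$.
\end{lemma}

\begin{proof}
If $q=0$, the components of $H$ lie in $\mathcal G_\lambda$. Otherwise let $\Gamma$ be the graph that witnesses tameness, and mark the vertices of $H$ that have legs. For each chain in a carving of $\Gamma$, delete from $H$ the edges in $\delta(X_0)\cup\delta(X_r)$. Each remaining component is a single marked vertex or a component $Y$ of some $\Gamma[X_r\setminus X_0]$. We show that $Y$ is basic.

Partition the vertices outside $Y$ into a set containing $X_0$ and a set containing the complement of $X_r$, with as few edges between them as possible. Contract these sets to \emph{poles} $s$ and $t$, omitting $t$ if its set is empty. The set $X_i\setminus Y$ was a candidate for the first part, so $\{s\}\cup(X_i\cap Y)$ has cut at most $\kappa(X_i)$. Intersecting subsets of $X_r\setminus X_0$ with $Y$ does not increase their cuts either. So the contracted graph has width at most $D$.

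If no pole is adjacent to $Y$, then $Y\in\mathcal G_\lambda$. If only one is, merge the other into it, which does not increase the width. Now replace each pole by the ring of its incident colors. We obtain a connected tensor graph of width at most $D$, with at most $2D+2$ vertices outside $Y$.

It remains to check connectivity when $\lambda=d$. A cut that splits no ring is a cut of the contracted graph, so it has at least $d$ edges. A cut that separates a legless vertex from the rest of its ring has at least $d$ edges. Any other cut separates two vertices with legs in one ring. It contains two bundles and, since the graph outside that ring is connected, at least one more edge. This gives $d$ edges for odd $d$. For even $d$ it gives $d-1$ edges, and hence $d$ by parity.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sub}}\label{app:sub}

A \emph{derivation} is a finite sequence of sets of observations, each with boundary of size at most $D$. Each member either has at most one element or is the symmetric difference of two earlier members. The \emph{support} is the union of the members. The family $\cP_D(\Omega)$ consists of the boundaries of members of derivations.

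A derivation is \emph{clean} if every nonempty set $Y$ covered by at most two members has $|\partial Y|\ge\lambda$. For $\lambda=0$ this is no restriction.

For a set $R$ of observations, let $G(R)$ be the partial graph on $R$ whose edges are the variables that occur exactly twice in $R$. The next lemma is the main step.

\begin{lemma}\label{lem:main}
Let $\cD$ be a clean derivation with support in $R$, and let $Y$ be a subset of a member $U$. If $G:=G(R)[Y]$ has $q$ legs, then it has defect $O(q)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tame}, it suffices to delete $O(q)$ edges so that all components become tame. Cuts are taken in $G$ unless stated otherwise. For $X\in\cD$ we have $\delta(X\cap Y)\subset\partial X$. So $G$ has width at most $D$, by Lemma~\ref{lem:uncross}. Mark the vertices with legs. Since $\cD$ is clean,
\begin{equation}\label{eq:clean}
\delta(Z)=\partial Z\ \text{ and }\ \kappa(Z)\ge\lambda\qquad\text{for every nonempty unmarked set }Z.
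\end{equation}
If $q=0$, it follows that $G$ is tame. Otherwise there are $O(q)$ chains, and we will delete $O(1)$ edges for each.

Fix a chain, and write $W(i,j):=X_j\setminus X_i$. Each $G[W(i-1,i)]$ is tame, as we see by contracting its complement and using \eqref{eq:clean}. Call $(i,j)$ \emph{bad} if $G[W(i,j)]$ has a component that is not tame. Enlarging a bad interval keeps it bad. Put $i_0=0$, and let $i_{l+1}$ be the least index such that $(i_l,i_{l+1})$ is bad, as long as one exists. Delete the cuts $\delta(X_i)$ at the indices $i_l$ and $i_l-1$ and at the end of the chain. This leaves only tame components. So it suffices to bound the number of indices $i_l$ by a constant. Suppose that there are very many.

\smallskip\noindent\emph{Step 1: a homogeneous stretch.}
Put $h:=6D+1$ and $F_i:=\delta(X_i)$. By Ramsey's theorem we can select $2h+2$ of the indices $i_l$, renumbered $0,\dots,2h+1$, so that each of the following quantities is independent of $i<j<k$:
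\begin{enumerate}[label=(\roman*)]
\item $|F_i\cap F_j|$;
\item the number of components of $G[W(i,k)]$ that contain an edge of $F_j$;
\item $\min\{\kappa(Z):X_i\subset Z\subset X_j\}$.
\end{enumerate}
This is possible because all three are at most $D$. Let $H$ be a component of $G[W(h,h+1)]$ that is not tame, and let $S$ be the component of $G[W(0,2h+1)]$ containing it. Let $E_i$ be the set of edges of $F_i$ that meet $S$.

By (i), an edge that lies in two of the cuts $F_i$ lies in all of them, and so it does not meet $S$. Thus, for $1\le i\le2h$, the edges of $E_i$ have both ends in $W(i-1,i+1)$. By (ii), they all lie in a single component of $G[W(i-1,i+1)]$.

Form a graph $S'$ on $S\cup\{s,t\}$ by attaching the edges of $E_0$ to $s$ and those of $E_{2h+1}$ to $t$. By (iii), minimizers for $(0,1)$ and for $(2h,2h+1)$ are also minimizers for $(0,2h+1)$. The latter minimization splits over components, so both give minimum $s$--$t$ cuts of $S'$. They put $H$ on opposite sides. Hence $S'$ has at least two minimum $s$--$t$ cuts.

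\smallskip\noindent\emph{Step 2: closing the stretch.}
Add to $S'$ as few colored $s$--$t$ edges as possible so that the resulting graph $S^\circ$ is balanced and $\lambda$-edge-connected. This can be done by \eqref{eq:clean}. We claim that
\begin{equation}\label{eq:claim}
\delta_{S'}(Z)\subset\partial X\text{ for some }X\in\cD\quad\Longrightarrow\quad\kappa_{S^\circ}(Z)\le D.
\end{equation}
This is clear unless $Z$ separates $s$ from $t$, say with $s\in Z$. Put $P:=\partial X\setminus\delta_{S'}(Z)$, and add to $S'$ one $s$--$t$ edge for each element of $P$, with its color. The cut at $Z$ becomes balanced. Since all vertices of $S$ are regular, the graph becomes balanced.

By Step 1, we can choose a minimum $s$--$t$ cut $Z_1\ni s$ of $S'$ with $Z\sd Z_1\ne X$. The set $X\sd Z\sd Z_1$ is nonempty, it is covered by $X$ and $U$, and its boundary is $P\sd\delta_{S'}(Z_1)$. As $\cD$ is clean, $|P|+\kappa_{S'}(Z_1)\ge\lambda$. So the enlarged graph is also $\lambda$-edge-connected. By minimality, $S^\circ$ has at most $|P|$ added edges, which proves \eqref{eq:claim}.

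\smallskip\noindent\emph{Step 3: transferring the derivation.}
Call $i\in[2h]$ \emph{quiet} for $X\in\cD$ if no edge of $\delta(X\cap Y)$ has both ends in $W(i-1,i+1)$. In that case the ends of the edges of $E_i$ are all inside $X$ or all outside $X$. Each edge spoils at most two indices. So any three members of $\cD$ have common quiet indices $i\le h<j$.

For quiet $i\le h<j$, define a vertex set $X^{ij}$ of $S^\circ$ as follows. It agrees with $X$ on $S\cap W(i,j)$. It contains all of $\{s\}\cup(S\cap X_i)$ if $E_i$ is nonempty with its ends in $X$, and none of it otherwise. In the same way, $E_j$ decides whether it contains $\{t\}\cup(S\setminus X_j)$. Then $\delta_{S'}(X^{ij})\subset\partial X$, so $\kappa_{S^\circ}(X^{ij})\le D$ by \eqref{eq:claim}.

Let the atoms of $S^\circ$ be the sets with cut at most $D$ that are single vertices or avoid $H$. We show by induction along $\cD$ that every $X^{ij}$ is generated. If $|X|\le1$, then $X^{ij}\subset X$ is an atom. If $X=A\sd B$, choose $i',j'$ quiet for all three sets. Then $X^{i'j'}=A^{i'j'}\sd B^{i'j'}$ is generated. The set $X^{ij}\sd X^{i'j'}$ avoids $H$, and it is an atom by \eqref{eq:claim}. So $X^{ij}$ is generated.

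We have $H\subset U^{ij}$, so by Lemma~\ref{lem:uncross} $H$ lies in a carvable set of $S^\circ$. Contract the complement of this set, and contract each atom that is a leaf of its carving. The result is balanced, is $\lambda$-edge-connected and has width at most $D$, and the vertices of $H$ are untouched. So $H$ is tame, a contradiction.
\end{proof}

We now control the auxiliary observations. Let $V(R)$ be the set of variables occurring in $R$, and put
\[
f(R):=2|V(R)|-d|R|=\sum_{v\in V(R)}(2-\deg_Rv)\le|\partial R|.
\]
A nonempty set $R$ with $f(R)\le D$ is a \emph{cluster} if there is a clean derivation with support in $R$ such that $R$ is a union of at most $D+3-f(R)$ sets, each a member or a singleton.

\begin{lemma}\label{lem:closure}
Let $\cD$ be a clean derivation. Let $Y\ne\emptyset$ satisfy $|\partial Y|\le D$ and be covered by at most three sets, each a member of $\cD$ or a singleton. Then adding observations from the support of $\cD$ to $Y$ gives a cluster $R$ with $f(R)\le|\partial Y|$, such that $(X\cap R)_{X\in\cD}$ is a derivation.
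\end{lemma}

\begin{proof}
Start with $R=Y$. While some $X\in\cD$ satisfies $f(R\cup X)<f(R)$, replace $R$ by $R\cup X$. For the final $R$, the number of steps is at most $|\partial Y|-f(R)$.

Let $X\in\cD$, and let $p$ be the number of incidences between $X\setminus R$ and $V(R)$. Then
\[
0\le f(R\cup X)-f(R)=\sum_{v\in V(X)\setminus V(R)}(2-\deg_Xv)-p.
\]
So $\partial X$ has at least $p$ variables outside $V(R)$. Inside $V(R)$, it differs from $\partial(X\cap R)$ in at most $p$ variables. Hence $|\partial(X\cap R)|\le|\partial X|\le D$. So the sets $X\cap R$ form a derivation, which is clean and shows that $R$ is a cluster.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $c<x<c_\lambda$. In a random mask of density $c$, the expected number of clusters with $|R|=L$ and $f(R)=f$ is at most
\[
C_x\,(c/x)^L(2L)^{O(D+3-f)}\,n^{f/2}.
\]
\end{lemma}

\begin{proof}
Put $a:=D+3-f$. A variable that occurs once in $R$ lies in the boundary of one of the covering sets, so there are at most $aD$ such variables. The formula for $f$ then shows that the variables occurring at least three times have $O(a)$ incidences. So $G(R)$ has $O(a)$ legs. Remove from each covering set the earlier ones. At most $aD$ edges join different parts of the resulting partition. Applying Lemma~\ref{lem:main} to each part shows that $G(R)$ has defect $O(a)$.

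The pattern of coincidences in an ordering of $R$ is determined by $G(R)$ and a partition of its legs. By Lemma~\ref{lem:count}, there are at most $C_xL!\,x^{-L}(2L)^{O(a)}$ patterns. Each occurs in expectation at most $m^Ln^{|V(R)|-dL}\le c^Ln^{f/2}$ times. Divide by the $L!$ orderings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $c<c_\lambda$ and $\Lambda:=\lceil\log^2n\rceil$. For $L\le2\Lambda$, the bound of Lemma~\ref{lem:moment} decreases geometrically as $f$ decreases. By Markov's inequality, whp:
\begin{itemize}
\item no cluster has size in $(\Lambda,2\Lambda]$;
\item for $k\in\{d-1,d\}$, at most $n^{k/2+o(1)}$ clusters have size at most $2\Lambda$ and $f\le k$.
\end{itemize}
If $\lambda=0$, put $\Omega':=\Omega$. If $\lambda=d$, obtain $\Omega'$ by deleting all clusters of size at most $2\Lambda$ with $f<d$. This removes at most $n^{(d-1)/2+o(1)}$ observations.

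Every derivation in $\Omega'$ with support of size at most $2\Lambda$ is clean. Otherwise $\lambda=d$, and we let $\cD$ be its longest clean initial segment. The next member is a singleton or is covered by two members of $\cD$. So some nonempty $Y$ with $|\partial Y|<d$ satisfies the hypothesis of Lemma~\ref{lem:closure}. That lemma gives a cluster inside $\Omega'$ that should have been deleted.

Next, every nonempty member $U$ of a derivation in $\Omega'$ can be derived inside a cluster $R\subset\Omega'$ with $|R|\le\Lambda$ and $f(R)\le|\partial U|$. This is clear for singletons. If $U=A\sd B$, then by induction $U$ has a derivation with support of size at most $2\Lambda$, which is clean. Lemma~\ref{lem:closure} with $Y=U$ gives a cluster of size at most $2\Lambda$, and hence at most $\Lambda$.

So every entry of $\cP_D(\Omega')$ consists of $d$ variables of a cluster with $|R|\le\Lambda$ and $f(R)\le d$. There are at most $n^{d/2+o(1)}$ such entries.

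Finally, let $\lambda=d$. If two derivable sets have the same boundary, their symmetric difference has empty boundary and belongs to a clean derivation, so it is empty. Hence $\chi(\partial U):=\prod_{\alpha\in U}s_\alpha$ is well defined and multiplicative, for any signs $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:amp}}\label{app:amp}

Let $\theta:=c/c_\lambda>1$, and let $g_L$ count the members of $\mathcal G_\lambda$ on $[L]$. We take $L$ large along a sequence on which $g_Lc^L/L!=\theta^{(1+o_L(1))L}$. Here $o_L(1)$ refers to $L\to\infty$, and $n\to\infty$ is always taken first. Put $\rho:=\theta^{-\gamma L}$, where $1/(d-1)<\gamma<2/d$.

\smallskip\noindent\emph{Gadgets.}
Delete the vertex $L$ from a graph in $\mathcal G_\lambda$. The remainder $A$ has one leg of each color. It is connected, because the legs of each component form a nonempty balanced set. Take the ring of the word $12\cdots d\,d\cdots21$. Call its odd vertices \emph{inner} and its even vertices \emph{outer}; each kind carries every color once. Join the inner legs to the legs of $A$. The result is a \emph{gadget}, with $\ell:=L-1+2d$ vertices and $d$ legs. For a vertex set $J$ of the gadget, let $\varphi(J)$ be the number of edges and legs that leave $J$.

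The gadget is carvable with $\varphi$ in place of $\kappa$. For $A$, take a carving of the original graph and complement the members that contain $L$. Then add ring vertex $1$, the pairs $\{2,3\},\{4,5\},\dots$ in order, and finally vertex $2d$. The pairs and the partial unions have $\varphi\le d-1+2\lfloor d/2\rfloor\le D$.

Let $J$ be a nonempty proper vertex set carrying $r$ legs. Assume that $\lambda=d$ or that $J$ meets the ring. We claim that
\begin{equation}\label{eq:gadget}
\varphi(J)\ge d,\qquad\text{with equality only if }r\le1.
\end{equation}
If $J$ misses the ring, then $r=0$ and we use $d$-edge-connectivity. If $J$ contains the ring, then $r=d$ and some edge leaves $J$. If $J$ separates two inner vertices, then two bundles and one further edge leave it. These are at least $d$ edges for odd $d$. For even $d$ they are at least $d-1$ edges, and $\varphi(J)$ is even. In the remaining case, $k\ge1$ outer vertices are separated from all inner vertices. Then $\varphi(J)\ge k(d-1)+r$ with $r\in\{k,d-k\}$. In each case \eqref{eq:gadget} follows.

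\smallskip\noindent\emph{Copies in the mask.}
For every coordinate of every observation, reveal whether it lies in $[b]$. If it does not, reveal its value; if it does, keep the value \emph{hidden}. A \emph{copy} is a set of $\ell$ observations that can be identified with a gadget so that the legs are the hidden coordinates, and two revealed coordinates of one color agree exactly when they form an edge. Each copy is a certificate, and its boundary consists of its hidden coordinates. The expected number of copies is at least
\[
(1-o(1))\binom m\ell g_L\,\rho^d\Bigl(\frac{1-\rho}n\Bigr)^{d(\ell-1)/2}
=\theta^{(1+o_L(1))L}\rho^d\sqrt N=:\mu.
\]
Two distinct copies \emph{conflict} if they share an observation with a hidden coordinate. When $\lambda=d$, they conflict if they share any observation.

Consider two copies with intersection $J\ne\emptyset$. Regard each hidden coordinate as a variable of its own. The union of the copies then has $f\le2d-\varphi(J)$, with equality only if there are no further coincidences. So the expected number of such pairs is $O(n^{d-\varphi(J)/2})$. Since $\varphi(J)\ge1$, Chebyshev's inequality shows that whp there are at least $(1-o(1))\mu$ copies.

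By \eqref{eq:gadget}, all but $o(\sqrt N)$ of the expected conflicts have $\varphi(J)=d$, no further coincidences, and at least $2d-1$ hidden coordinates. The pattern of such a pair is determined by the partial graphs on $J$ and on the two differences, together with $O(1)$ connecting edges. Each of these three graphs has $O(1)$ legs, and it is tame once its ring vertices are removed. So it has defect $O(1)$ by Lemma~\ref{lem:tame}. Together they have at most $2\ell$ vertices. Lemma~\ref{lem:count}, with $x$ close to $c_\lambda$, bounds the expected number of conflicts by
\[
\theta^{(2+o_L(1))L}\rho^{2d-1}\sqrt N=\theta^{(1-\gamma(d-1)+o_L(1))L}\mu=o_L(1)\,\mu.
\]
On the other hand, $\mu/b^{d/2}=\theta^{(1-\gamma d/2+o_L(1))L}$ tends to infinity with $L$.

Fix $L$ large, and discard one copy from each conflict. By Markov's inequality, with probability at least $1-\varepsilon-o(1)$ there remain at least $\mu/2\ge M$ copies. When $\lambda=d$, the maximum number of disjoint copies has mean at least $3\mu/4$, and changing one observation changes it by at most one. By the bounded differences inequality, it is at least $\mu/2$ whp.

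Select $M$ copies without conflicts, using only the revealed data. Their hidden coordinates are distinct. Given the revealed data, these coordinates are independent and uniform in $[b]$. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

Let $R:=\sup_{\pE}|\frac1M\sum_i\sigma_i\pE y^{\beta_i}|$. By symmetrization and the bounded differences inequality, it suffices to show that $\limsup_b\EE R\to0$ as $K\to\infty$.

For even $d$, the number $\pE y^\beta$ is an inner product of unit vectors indexed by the two halves of $\beta$. By Grothendieck's inequality, we may replace these vectors by signs at the cost of a constant factor. There are $2^{2b^{d/2}}$ choices of signs, so $\EE R=O(K^{-1/2})$.

Let $d$ be odd. Write $\beta_i=(a_i,a_i',z_i)$ with $a_i,a_i'\in[b]^{(d-1)/2}$ and $z_i\in[b]$. Grouping by $z_i$ and applying Cauchy--Schwarz gives
\[
M^2R^2\le bM+b\,\sup_{\pE}\sum_{i\ne j,\ z_i=z_j}\sigma_i\sigma_j\,\pE y^{\beta_i\sd\beta_j}.
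\]
We must bound the expected supremum by a small multiple of $M^2/b$. At the cost of a factor four, restrict the sum to $i\in P$ and $j\notin P$, for a uniformly random $P\subset[M]$. Discard each $j$ for which $(a_j,z_j)$ or $(a_j',z_j)$ also occurs in another $\beta_{j'}$. This loses $o(M^2/b)$ terms in expectation.

Represent each remaining term by an edge with label $i$ and sign $\sigma_i\sigma_j$, joining a left vertex $(a_i,a_j')$ to a right vertex $(a_i',a_j)$. The edges with a given label form a matching. Let $A$ be the signed adjacency matrix. Following \cite{HKM}, let $\Delta$ be the diagonal matrix of degrees plus $K^2$, and put $B:=\Delta^{-1/2}A\Delta^{-1/2}$. The vertices index monomials of degree $d-1\le D/2$, so the sum is at most $\|B\|\tr\Delta$. Also $\EE\tr\Delta=O(M^2/b)$, with an absolute constant.

Let $t:=2\lceil\log^2b\rceil$. The \emph{base graph} is the bipartite graph with an edge $i$ from $a_i$ to $a_i'$. The probability that some $v\le t$ of its vertices span at least $3v$ edges is at most
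\[
\sum_{v\le t}(2b^{(d-1)/2})^v(Mv^2/b^{d-1})^{3v}=o(1).
\]
This event contributes $o(M^2/b)$, since the number of terms has second moment $O(M^4/b^2)$. Fix the $\beta_i$ outside this event. It now suffices to bound the mean of $\|B\|$ over the signs.

The mean of $\tr B^t$ is at most the total weight of the closed walks of length $t$ that use each label an even number of times, where a step from $x$ has weight $1/\Delta_{xx}$. Project such a walk to the base graph, where it uses $v$ vertices and $e<3v$ edges. By sparsity, these edges can be oriented with outdegrees at most five. Reversing the walk if necessary, at least $t/2$ steps follow the orientation. Mark the outgoing half-edges, and also all half-edges at vertices of degree at most $12$ in the traversed subgraph. Each vertex has at most $12$ marks. Call a step \emph{cheap} if it leaves through a marked half-edge of an edge that was used before.

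There are at least $t/2-e$ cheap steps. Moreover, a vertex of degree $k$ other than the start is left at least $k$ times, and at most $k-1$ times along a new edge. At least half of the vertices have degree at most $12$, so there are at least $e/6-1$ cheap steps. Together, the two bounds give at least $t/14-1$ cheap steps.

For each step, record whether it is cheap and which of its two half-edges are marked. There are at most $8^t$ records. Given the record and the past of the walk, a cheap step has at most $12$ possible labels, and so total weight at most $12/K^2$. Any other step has total weight at most one. Hence, for $K\ge4$,
\[
\EE_\sigma\|B\|^t\le4b^{d-1}8^t(12/K^2)^{t/14-1}.
\]
So $\EE_\sigma\|B\|\le8(12/K^2)^{1/14}+o(1)$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

Let $L\ge D$. Cut the rooted tree of a carving into $O(L/D)$ connected pieces, each containing at most $D$ leaves and having at most two child pieces. There are $2^{O(L)}$ arrangements of the pieces, and $O(L/D)^L$ ways to assign the vertices to them.

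Process the pieces from the bottom up. The edges completed in a piece form a matching on a known set of at most $(d+2)D$ half-edges, namely those at its leaves and those left open by its child pieces. So the edges can be chosen in $2^{O(L)}((d+2)D)^{dL/2}$ ways. Thus $g^{\mathrm E}_L/L!\le O(D^{d/2-1})^L$, with constants depending only on $d$. This proves the lower bound on $\cE$.

Next, take a graph in $\mathcal G_d$ with at least four vertices. On any subset of its edges, insert two new vertices joined by the other $d-1$ colors. This preserves the bound on the width. The inserted pairs are the only pairs joined by $d-1$ edges, so the original graph can be recovered. Hence
\[
\sum_Lg^{\mathrm E}_L\frac{x^L}{L!}\ge\sum_{L\ge4}g^{\mathrm N}_L\frac{\bigl(x(1+x^2)^{d/2}\bigr)^L}{L!},
\]
which gives $\cE(1+\cE^2)^{d/2}\le\cN$.

Finally, by Lemma~\ref{lem:unif}, at some finite density the value of \eqref{eq:N} for random signs is whp at most $1/2$. By Theorem~\ref{thm:noisy}(b), this density is at least $\cN$. \qed

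\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

Here $d=3$ and $D=4$. A connected colored graph with a root or with labelled legs has no nontrivial automorphism, so we count such graphs up to isomorphism. As before, $\varphi(X)$ counts the edges and legs leaving $X$. It is submodular, and $\varphi(X)\equiv|X|\pmod2$. The first step resembles the enumeration of algebraic tangles in \cite{SuT}.

\smallskip\noindent\emph{Blocks.}
A \emph{block} is a partial graph with four labelled legs that is carvable with respect to $\varphi$ and has $\varphi(X)\ge4$ whenever $|X|\ge2$. Give weight $w$ to each pair of vertices. Let $P$ and $Q$ count the blocks whose legs have colors $aabb$ and $aaaa$, for fixed $a\ne b$. The blocks with two vertices are single edges, and they contribute $2w$ to $P$.

Every larger block \emph{splits} into two parts joined by two edges, which divides its legs into two pairs. Any subset $Y$ with $\varphi(Y)=4$ is again a block, since submodularity gives $\varphi(X\cap Y)\le\varphi(X)$ for all $X$. Conversely, joining two blocks by two edges gives a block, unless the two edges share an end. That happens only when one of the blocks is a single edge with both joining legs at one vertex.

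Two splits with the same pairing are nested, as otherwise their two differences would have total $\varphi$ at most $4$. Two splits with different pairings cut the block into four nonempty parts with total $\varphi$ at most $12$, so the block is a $4$-cycle. There are two $4$-cycles of type $aabb$ and six of type $aaaa$, and each splits along exactly two pairings.

Fix a pairing $ab|ab$. Exclude the single edge whose ends carry the two pairs, and let $J$ count the remaining blocks that do not split along this pairing. Nestedness gives $P-w=J/(1-J)$. So $J=(P-w)/(1+P-w)$, and the blocks that split are counted by $(P-w)^2/(1+P-w)$.

For the pairings $aa|bb$ and $aa|aa$, the two joining edges have a common color, which is arbitrary, and they can be labelled in two ways. Let $M$ be the $3\times3$ matrix with diagonal entries $Q$ and other entries $P$. The same argument shows that the blocks that split are counted by $M^2(2+M)^{-1}=\psi(M)$. The eigenvalues of $M$ are $Q+2P$, $Q-P$ and $Q-P$. Summing over the three pairings and subtracting the $4$-cycles gives \eqref{eq:PQ}.

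\smallskip\noindent\emph{Prime graphs.}
A member of $\mathcal G_3$ with at least four vertices is \emph{prime} if each of its $3$-cuts isolates a vertex. The rooted primes with four and six vertices are $K_4$ and $K_{3,3}$, and they contribute $w^2+w^3$. Consider a prime with at least eight vertices. Call an edge \emph{good} if deleting its ends leaves a block. View a carving as an unrooted tree. By parity, it groups the vertices into pairs, and these pairs are good edges.

Call a set \emph{large} if it has cut $4$ and both it and its complement have at least four vertices. Two large sets meet in an even number of vertices. Otherwise all four corners of the two cuts are odd. Opposite corners have total cut at most $8$, so two adjacent corners are single vertices, which is impossible.

It follows that a large set $Y$ can split a pair of the carving only if that pair is merged with another pair into a $4$-cycle. No vertex meets two edges of $\delta(Y)$, so $Y$ contains two adjacent vertices of that cycle. After pairing such cycles the other way, $Y$ is a union of pairs. Nontrivial unions of pairs have cut at least $4$, so submodularity shows that $Y$ is carvable. In particular, the complement of any $4$-cycle is a block, and the edges of the cycle are good.

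Suppose that a good edge $rv$ lies in no $4$-cycle. Its complement splits into two large sets, so no large set separates $r$ from $v$. Then $rv$ is the only good edge at $r$. Indeed, a second good edge would give a separating large set: either a $4$-cycle through it, or one of the two parts of its complement.

Two edges at $r$ lie in at most one $4$-cycle, and three $4$-cycles pass through $r$ only in the cube. So the number of good edges at $r$ minus the number of $4$-cycles through $r$ equals one, except in the cube, where it equals zero. There are four rooted colored cubes.

Closing a block with an edge gives a prime exactly when the block is counted by $J$. So primes with at least eight vertices, a root, and a good edge at the root are counted by $3w(J-w-w^2)$. A rooted $4$-cycle has three colorings of type $aaaa$ and six of type $aabb$, and any block with at least four vertices and matching legs closes it to a prime. So the rooted primes are counted by
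\[
w^2+w^3+3w(J-w-w^2)-3w^2(Q+2P-4w)+4w^4=wI(w).
\]

\smallskip\noindent\emph{Cuts of size three and two.}
By the argument of Lemma~\ref{lem:uncross}, a graph has width at most $4$ exactly when both graphs obtained by contracting one side of a minimum cut do. Write
\[
xA(x):=\sum_LLg^{\mathrm N}_L\frac{x^L}{L!},\qquad B(x):=1+\sum_LLg^{\mathrm E}_L\frac{x^L}{L!}.
\]
In a $3$-edge-connected cubic graph, $3$-cuts do not cross. If there are at least four vertices, the maximal proper subsets with cut $3$ therefore partition the non-root vertices, and contracting them leaves a prime. Hence $A=x+A\,I(A^2)$.

A rooted connected tensor graph arises uniquely from the $3$-edge-connected component of its root, by keeping each edge or replacing it by a connected graph with two legs. Such two-legged graphs correspond to rooted connected tensor graphs. Hence $B=1+yA(y)$ with $y=xB^{3/2}$.

If $\Phi$ has nonnegative coefficients and $\Phi(0)>0$, the solution of $z=x\Phi(z)$ has radius of convergence $\sup_{t>0}t/\Phi(t)$; see \cite{Jan}. Apply this to $A=x/(1-I(A^2))$, and then to $y^2=x^2(1+yA(y))^3$ as an equation between $y^2$ and $x^2$. We obtain
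\[
\cN=\sup_{t}\,t\,(1-I(t^2)),\qquad\cE=\sup_{0<y<\cN}y\,(1+yA(y))^{-3/2}.
\]
Here $A(y)$ is the least positive solution $t$ of $y=t(1-I(t^2))$, and a larger solution only decreases the second expression. Substituting $w=t^2$ gives the stated formulas. \qed

\end{document}
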